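\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\om}{\bm{\omega}}

\begin{document}

\title{Short Proofs and Corrected Guarantees for Amplitude-Varying Perturbation in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan \emph{et al.} protect federated learning (FL) with Gaussian noise whose variance changes geometrically over the rounds. Their main theorem gives an initial amplitude that is claimed to ensure $(\epsilon,\delta)$-differential privacy (DP), and their convergence bound rests on it. Neither result can be proved as printed: we give counterexamples to both. This paper replaces the privacy theorem by a necessary and sufficient condition, valid for all parameter values. The proof appends one fictitious coordinate to each upload. This makes the privacy loss exactly Gaussian given the participation pattern, so no composition theorem is needed. A few more lines give a closed-form amplitude that is always valid, and recover the published amplitude, with its constant, on an explicit range. We also give short proofs of a corrected convergence bound and of a version that covers local steps and clipping without a client-drift lemma.
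\end{abstract}

\section{Introduction}
In federated learning (FL), users keep their records and send locally trained models to a server. Since the models can disclose the records, they are often perturbed to obtain differential privacy (DP). The analysis must then determine how much noise is needed over many rounds, each of which depends on the earlier ones.

In~\cite{Yuan}, Yuan \emph{et al.} use the noise variance $\vartheta^{m-1}\sigma^2$ in round $m=1,\dots,M$. For sensitivity $\Delta$, participation ratio $q$ and $\vartheta\ne1$, their main result~\cite[Thm.~1]{Yuan} asserts $(\epsilon,\delta)$-DP when $\sigma$ equals
\begin{equation}\label{eq:printed}
\sigma_0=\frac{\Delta}{\epsilon}\sqrt{2q\,\frac{\vartheta-\vartheta^{1-M}}{\vartheta-1}\,\ln\frac1\delta}.
\end{equation}
Their convergence bound~\cite[Thm.~3]{Yuan} builds on this value. The case $\vartheta=1$ appears in~\cite{WeiUser}, where the factor $q$ comes from an approximation. It is known that a Gaussian amplitude proportional to $1/\epsilon$ is inadequate for large $\epsilon$~\cite{Balle,Zhao}. Errors in a related analysis of FL were reported in~\cite{Rajkumar,Talaei}.

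There are two established routes to a valid calibration. Moment bounds~\cite{Abadi,Bun} are short, but give only sufficient conditions. Exact accounting compares each round with a worst-case pair of distributions and then applies an adaptive composition theorem, either for trade-off functions~\cite{Dong} or for dominating pairs~\cite{Zhu}; see~\cite[App.~A.3]{KKR} for a recent use in FL. Gaussian privacy losses can be added directly for nonadaptive queries~\cite{Steinke}, and in~\cite[Thm.~F.7]{KH} adaptive queries are treated by rotations when every mean shift has exactly the maximal norm. In~\cite{Smith} and~\cite{KTH}, a more general, fully adaptive theorem is proved by a simulator and by a supermartingale, respectively. The latter represents the unspent budget by a fictitious Gaussian release.

This paper obtains the exact answer from a single likelihood ratio. We lengthen every mean shift to the maximal norm by adding a coordinate. The conditional law of a round's privacy loss then no longer depends on the past, and adaptivity disappears from the problem. The closest precedents known to us are~\cite{KH,KTH}. The resulting formula can also be deduced from~\cite{Dong,Zhu}; what we offer is a proof that avoids their machinery.

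Our contributions are the following.
\begin{itemize}
\item We give a self-contained proof of the exact privacy guarantee, and deduce a closed-form amplitude for all $\epsilon,\delta,q,M,\vartheta$ (Theorem~\ref{th:privacy}).
\item We prove \eqref{eq:printed} on an explicit range (Corollary~\ref{co:printed}). We show that it is false in general, even at the default privacy parameters of~\cite{Yuan} (Proposition~\ref{pr:false}).
\item We refute the printed convergence bound and prove a corrected one that is attained, together with a bound for the algorithm with local steps and clipping (Theorem~\ref{th:conv}).
\end{itemize}
Thus we prove corrected statements, not the printed ones. Because Theorem~\ref{th:privacy} is an equivalence, it contains every case in which \cite[Thm.~1]{Yuan} is true against the curious server of~\cite{Yuan}. We do not treat the online adjustment rule~\cite[Thm.~2]{Yuan}.

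Section~\ref{sec:model} fixes the model. Sections~\ref{sec:privacy} and~\ref{sec:conv} state the privacy and convergence results. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $x_+=\max\{x,0\}$, and $\Phi$ is the standard normal distribution function. Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[t]
\caption{Summary of Notation}\label{tab:notation}
\centering
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$U$, $K$, $q$ & Users, users per round, and $K/U$\\
$M$, $\tau$ & Rounds, and local steps per round\\
$d$, $\eta$, $C$ & Model dimension, step size, clipping radius\\
$\Delta$ & Sensitivity bound for a local model\\
$\sigma_m^2$ & Noise variance $\vartheta^{m-1}\sigma^2$ in round $m$\\
$w_m$, $S$, $W$ & $\vartheta^{1-m}$, $\sum_{m=1}^M w_m$, and $\max_{1\le m\le M}w_m$\\
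$\ell$ & $\ln(1/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

\subsection{Federated Learning}
There are $U\ge2$ users. User $k$ holds a dataset $\mathcal D_k$, which determines a loss $f_k:\mathbb R^d\to\mathbb R$. As in~\cite[App.~C]{Yuan}, the users have equal weights, and the global loss is $F=\frac1U\sum_kf_k$. Let $\Pi$ be the projection onto the ball of radius $C$ about the origin. Let $s_k(\om)$ be the result of $\tau\ge1$ clipped gradient steps
\[
\bm y\mapsto\Pi\big(\bm y-\eta\nabla f_k(\bm y)\big)
\]
started at $\om$.

The initial model $\om(0)$ is fixed. In round $m$, a set $\mathcal K_m$ of $K$ users is drawn uniformly, independently of the data and of the past. Each $k\in\mathcal K_m$ uploads
\begin{equation}\label{eq:upload}
s_k\big(\om(m-1)\big)+\mathcal N(0,\sigma_m^2\bm I),\qquad \sigma_m^2=\vartheta^{m-1}\sigma^2,
\end{equation}
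with independent noise, where $\vartheta>0$. The server broadcasts the average $\om(m)$ of these uploads. This is~\cite[Alg.~1]{Yuan}.

\subsection{Threat Model}
Following~\cite{Yuan}, we protect the users against a server that obeys the protocol but inspects what it receives. It sees the \emph{transcript}, which consists of the sets $\mathcal K_m$ and all uploads. The broadcasts are functions of the transcript, so its privacy also covers eavesdroppers.

\section{DP Perturbation with Varying Noise Variance}\label{sec:privacy}

\subsection{Definition of DP}
Two admissible collections of datasets are \emph{adjacent} if they differ by the insertion or removal of one record at one user. Throughout, $\epsilon>0$ and $0<\delta<1$.

\begin{definition}
The transcript is $(\epsilon,\delta)$-DP if its laws $P,P'$ under any two adjacent collections satisfy $P(\mathcal O)-e^\epsilon P'(\mathcal O)\le\delta$ for every event $\mathcal O$.
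\end{definition}

\subsection{Sensitivity and Privacy Analysis}
A \emph{learning problem} specifies the admissible datasets, the losses, and $d,\eta,\tau,C$. It has sensitivity at most $\Delta>0$ if passing to an adjacent collection moves $s_k(\om)$ by at most $\Delta$, for all $k$ and $\om$. As in~\cite[Thm.~1]{Yuan}, this bound is taken as given. In the notation of Table~\ref{tab:notation}, the amplitude \eqref{eq:printed} is
\[
\sigma_0=\frac\Delta\epsilon\sqrt{2\ell\cdot qS},
\]
and this form also covers $\vartheta=1$.

\begin{theorem}\label{th:privacy}
Let $b_1,\dots,b_M\sim\mathrm{Bernoulli}(q)$ and $Z\sim\mathcal N(0,1)$ be independent. For $\sigma>0$, put $V=(\Delta/\sigma)^2\sum_mb_mw_m$ and
\begin{equation}\label{eq:exact}
\delta^*(\sigma)=\E\big(1-e^{\epsilon-V/2-\sqrt V Z}\big)_+ .
\end{equation}
\begin{enumerate}
\item[(a)] The transcript is $(\epsilon,\delta)$-DP for every learning problem of sensitivity at most $\Delta$ if and only if $\delta^*(\sigma)\le\delta$.
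\item[(b)] This condition holds for
\begin{equation}\label{eq:new}
\sigma=\frac\Delta\epsilon\sqrt{(2\ell+\epsilon)R},\quad R=\min\Big\{S,\;qS+\frac{W\ell}2\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:privacy}.
\end{proof}

\begin{remark}
Formula \eqref{eq:new} changes each factor of $2\ell\cdot qS$. The term $\epsilon$ accounts for the mean of the privacy loss, and $W\ell/2$ accounts for a user being selected more often than expected. The ratio of \eqref{eq:new} to $\sigma_0$ tends to one when $\epsilon/\ell\to0$ and $W\ell/(qS)\to0$.
\end{remark}

On the following range, no correction is needed.

\begin{corollary}\label{co:printed}
Let $h=\ell+\epsilon/2$ and $N=qS/W$. If $q=1$, put $r=0$. If $q<1$, assume $2N>h$ and put $r=h^2/(2N-h)$. Then $\sigma_0$ ensures $(\epsilon,\delta)$-DP whenever
\begin{equation}\label{eq:range}
\epsilon\,e^{\epsilon/2+r}\le2e\ell .
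\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Some restriction on the parameters is unavoidable.

\begin{proposition}\label{pr:false}
Fix any $M\ge1$ and $\vartheta>0$. On a one-dimensional least-squares problem, $\sigma_0$ fails to ensure $(\epsilon,\delta)$-DP in each of these cases:
\begin{enumerate}
\item[(i)] $\epsilon=10$, $\delta=10^{-3}$ and $q=0.1$, where $\delta^*(\sigma_0)>4\delta$;
\item[(ii)] $q<1$ and $\epsilon$ are fixed, and $\delta$ is sufficiently small;
\item[(iii)] $\delta<q$ are fixed, and $\epsilon$ is sufficiently large.
\end{enumerate}
In case (iii), it fails even if only $\om(M)$ is released.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:false}.
\end{proof}

\begin{remark}
Two steps of~\cite[App.~A]{Yuan} cause the failure. First, the logarithmic moment of one round has the form $\ln(1-q+qe^u)$, and the value $qu$ used there is a lower bound for it, by Jensen's inequality. Second, the closing inequalities weaken the tail condition, so their conclusion does not imply it.
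\end{remark}

\section{Convergence of FL under Time-Varying Noise}\label{sec:conv}

\subsection{Definitions and Assumptions}
\begin{assumption}\label{as}
The loss $F$ attains its minimum $F^*$, and the following hold on $\mathbb R^d$:
\begin{enumerate}
\item each $f_k$ is convex and $L$-smooth, and $0<\eta\le1/L$;
\item $\|\nabla F\|^2\ge2\rho(F-F^*)$ with $0<\rho\le L$ (the Polyak--\L ojasiewicz, or PL, condition);
\item $\frac1U\sum_k\|\nabla f_k\|^2\le\mathcal B^2\|\nabla F\|^2$ with $\mathcal B\ge1$.
\end{enumerate}
\end{assumption}
These hypotheses come from~\cite{Yuan}; the bounds $\rho\le L$ and $\mathcal B\ge1$ are automatic unless $F$ is constant. We need neither bounded gradient divergence nor Lipschitz losses. (The latter cannot usefully hold on all of $\mathbb R^d$: with the PL condition, it makes the convex function $F$ bounded, hence constant.) Put $\Theta=F(\om(0))-F^*$ and
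\begin{gather*}
\kappa=\frac{U-K}{K(U-1)},\qquad \beta=\kappa\mathcal B^2+1-\kappa,\\
\mathcal A=1-2\rho\eta+\rho L\eta^2\beta .
\end{gather*}

The proof in~\cite[App.~C]{Yuan} concerns a synchronized, unclipped sequence. We make it precise by $\om'(0)=\om(0)$ and
\begin{equation}\label{eq:aux}
\om'(t)=\om'(t-1)-\eta\bm g_t+\bm n_t .
\end{equation}
Here $\bm g_t$ averages $\nabla f_k(\om'(t-1))$ over a fresh uniform set of $K$ users. The independent noise $\bm n_t$ is $\mathcal N(0,\sigma_m^2\bm I/K)$ if $t=m\tau$, and zero otherwise. For $\tau=1$, this is the FL algorithm without clipping. For $K=U$ and $\sigma=0$, it is centralized gradient descent, which \cite{Yuan} also denotes by $\om'$.

\subsection{Convergence Analysis}
For $(m-1)\tau<t\le m\tau$, \cite[Thm.~3]{Yuan} bounds $F(\om'(t))-F^*$ by
\begin{equation}\label{eq:oldconv}
\mathcal A_0^m\Theta+\frac{qL\Delta^2\ell\,(\vartheta^m-\mathcal A_0^m)(\vartheta-\vartheta^{1-m})}{\epsilon^2(\vartheta-\mathcal A_0)(U-1)},
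\end{equation}
where $\mathcal A_0$ is $\mathcal A$ with $\beta$ replaced by $\kappa\mathcal B^2+(1-\kappa)/U^2$. Take $m=1$, $\Theta=0$ and $\vartheta<1$ with $\vartheta\ne\mathcal A_0$. Then \eqref{eq:oldconv} equals $qL\Delta^2\ell(\vartheta-1)/(\epsilon^2(U-1))$, which is negative. The printed bound is therefore false however $\om'$ is interpreted.

To state the correction, define
\begin{equation}\label{eq:E}
\mathcal E_m(a)=\frac{dL\sigma^2}{2K}\sum_{j=1}^ma^{m-j}\vartheta^{j-1}.
\end{equation}
The sum equals $(\vartheta^m-a^m)/(\vartheta-a)$ when $a\neq\vartheta$.

\begin{theorem}\label{th:conv}
Let Assumption~\ref{as} hold, and let $\sigma\ge0$ and $1\le m\le M$.
\begin{enumerate}
\item[(a)] If $\eta L\beta\le2$, then for $(m-1)\tau<t\le m\tau$,
\[
\E F(\om'(t))-F^*\le\mathcal A^m\Theta+\mathcal E_m(\mathcal A).
\]
\item[(b)] If the minimizers of $F$ lie in the clipping ball, then for every $\tau$ the FL algorithm itself satisfies
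\[
\E F(\om(m))-F^*\le\frac L\rho(1-\eta\rho)^m\Theta+\mathcal E_m(1-\eta\rho).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

With the amplitude \eqref{eq:new}, the FL algorithm is $(\epsilon,\delta)$-DP and the coefficient in \eqref{eq:E} is $dL\Delta^2(\ell+\epsilon/2)R/(K\epsilon^2)$. With $\sigma_0$, the corrected form of the second term of \eqref{eq:oldconv} is
\[
\mathcal E_m(\mathcal A)=\frac{dL\Delta^2\ell\,(\vartheta^m-\mathcal A^m)(\vartheta-\vartheta^{1-M})}{U\epsilon^2(\vartheta-\mathcal A)(\vartheta-1)} .
\]

\begin{remark}
Part (a) is an equality for $\tau=1$ and $f_k(\om)=\frac L2\|\om\|^2$, where $\rho=L$, $\mathcal B=1$ and $\mathcal A=(1-\eta L)^2$. Hence the factor $d$ cannot be dropped, and $\mathcal A$ cannot be replaced by $\mathcal A_0$ when $K\ge2$. The condition $\eta L\beta\le2$ says that $\mathcal A\le1$. The corresponding sign condition is used tacitly in~\cite{Yuan} when the PL inequality is applied.
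\end{remark}

\begin{remark}
Both arguments adapt known ideas. Part (a) is the usual PL recursion~\cite{Karimi,Vaswani}, applied to varying noise in~\cite{Hong}. Part (b) tracks the distance to the common minimizers, as in~\cite{ZhangLi,Qin}. This is possible because the dissimilarity assumption forces all users to share the minimizers of $F$. It removes the drift lemma that \cite{Yuan} uses to pass from $\om'$ to $\om$, along with its error term, which is exponential in $\tau$. The price is the prefactor $L/\rho$ and the rate $1-\eta\rho$.
\end{remark}

\section{Numerical Results}\label{sec:num}
We evaluate the formulas at $\delta=10^{-3}$; no training experiments are involved. Corollary~\ref{co:printed} certifies $\sigma_0$ for $q=1$ and $\epsilon\le4$, whatever $M$ and $\vartheta$ are. For $q<1$, it certifies $\sigma_0$ when $\epsilon\le1$ and $N\ge13$.

The default setting of~\cite{Yuan} is $\epsilon=10$, $q=0.1$ and $M=30$, where $\sigma_0$ is too small by Proposition~\ref{pr:false}. Table~\ref{tab:ratio} gives the increase prescribed by \eqref{eq:new}. These factors are sufficient, and smaller valid ones can be sought by evaluating \eqref{eq:exact}.

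\begin{table}[t]
\caption{The amplitude \eqref{eq:new} relative to $\sigma_0$}\label{tab:ratio}
\centering
\begin{tabular}{cccccc}
\toprule
$\vartheta$ & 0.9 & 0.95 & 1 & 1.05 & 1.1\\
\midrule
$N$ & 0.96 & 1.57 & 3 & 1.61 & 1.04\\
$\sigma/\sigma_0$ & 2.82 & 2.35 & 1.93 & 2.33 & 2.73\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
One extra coordinate reduces the privacy analysis of amplitude-varying FL to a sum of independent Gaussian variables. This gives the exact guarantee, decides when the calibration of~\cite{Yuan} holds, and repairs it elsewhere. The corrected convergence bounds each follow from one scalar recursion.

\appendices

\section{Proof of Theorem~\ref{th:privacy}}\label{app:privacy}

\emph{Sufficiency in (a).} Fix adjacent collections $\mathcal D,\mathcal D'$ that differ at user $k$, and let $b_m=\bm1\{k\in\mathcal K_m\}$. When $b_m=1$, the conditional means of this user's upload under $\mathcal D$ and $\mathcal D'$ differ by a vector $\bm u_m$. It is a function of the earlier uploads, and $\|\bm u_m\|\le\Delta$.

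Append to the upload one coordinate, which the algorithm ignores. Give it independent $\mathcal N(0,\sigma_m^2)$ noise, with mean $\sqrt{\Delta^2-\|\bm u_m\|^2}$ under $\mathcal D$ and mean $0$ under $\mathcal D'$. The means now differ by a vector $\bm v_m$ of norm exactly $\Delta$. Let $P,P'$ be the laws of the enlarged transcript. Events of the original transcript keep their probabilities.

The sets $\mathcal K_m$ and the other users' uploads have the same conditional laws under $P$ and $P'$, so they cancel in $\Lambda=\ln(dP/dP')$. Under $P$, writing $\sigma_m\bm Z_m$ for the noise in the enlarged upload,
\[
\Lambda=\sum_{m:\,b_m=1}\Big(\frac{\Delta^2}{2\sigma_m^2}+\frac{\langle\bm v_m,\bm Z_m\rangle}{\sigma_m}\Big).
\]
Condition on all the sets $\mathcal K_m$. Given the earlier rounds, $\langle\bm v_m,\bm Z_m\rangle$ is $\mathcal N(0,\Delta^2)$, whatever happened in them. The summands are therefore independent, and $\Lambda$ is $\mathcal N(V/2,V)$. Removing the conditioning, for every event $\mathcal O$,
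\begin{equation}\label{eq:event}
P(\mathcal O)-e^\epsilon P'(\mathcal O)=\E_P\big[\bm1_{\mathcal O}(1-e^{\epsilon-\Lambda})\big]\le\delta^*(\sigma).
\end{equation}

\emph{Necessity in (a).} Fix $n\ge2$, and take $d=\eta=1$, $C=n\Delta/2$ and any $\tau$. Admit the datasets with at least $n-1$ records in $[-C,C]$, and let
\begin{equation}\label{eq:example}
f_k(\omega)=\frac1{2|\mathcal D_k|}\sum_{x\in\mathcal D_k}(\omega-x)^2 .
\end{equation}
Then $s_k(\omega)$ is the mean of $\mathcal D_k$, so the sensitivity is at most $2C/n=\Delta$, the value used in~\cite{Yuan}. In $\mathcal D'$, give every user $n-1$ copies of $-C$. Form $\mathcal D$ by adding the record $C$ at user $k$. Now $u_m=\Delta$ always, so $\Lambda$ does not involve the appended coordinates. Thus $\{\Lambda>\epsilon\}$ is an event of the original transcript, and it gives equality in \eqref{eq:event}.

\emph{Part (b).} Put $\lambda=2\ell/\epsilon$ and
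\[
x=\frac{\lambda(\lambda+1)\Delta^2}{2\sigma^2}=\frac{\ell(2\ell+\epsilon)\Delta^2}{\epsilon^2\sigma^2}.
\]
The Gaussian moment formula gives
\[
\alpha:=\ln\E e^{\lambda\Lambda}=\sum_m\ln\big(1-q+qe^{xw_m}\big).
\]
Since $j!\ge2^{j-1}$, we have $e^u-1\le u/(1-u/2)$ for $0\le u<2$. Together with $\ln(1+y)\le y$, this gives the second of the bounds
\begin{equation}\label{eq:alpha}
\alpha\le xS,\qquad \alpha\le\frac{xqS}{1-xW/2}\quad\text{if }xW<2;
\end{equation}
the first follows from $q\le1$. For \eqref{eq:new}, $x=\ell/R$. The first bound equals $\ell$ if $R=S$. The second applies and equals $\ell$ if $R=qS+W\ell/2$. By Markov's inequality,
\[
\delta^*(\sigma)\le P(\Lambda>\epsilon)\le e^{\alpha-\lambda\epsilon}\le e^{-\ell}=\delta .
\]
\hfill$\square$

\section{Proof of Corollary~\ref{co:printed}}\label{app:cor}
For $\sigma=\sigma_0$, we have $x=h/(qS)$. Then \eqref{eq:alpha} gives $\alpha\le h+r$, by its first bound if $q=1$ and its second if $q<1$. For all real $u$, $(1-e^{-u})_+\le u_+\le e^{\lambda u-1}/\lambda$. Taking $u=\Lambda-\epsilon$,
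\[
\delta^*(\sigma_0)\le\frac{e^{h+r-2\ell}}{e\lambda}=\delta\cdot\frac{\epsilon\,e^{\epsilon/2+r}}{2e\ell}\le\delta .
\]
\hfill$\square$

\section{Proof of Proposition~\ref{pr:false}}\label{app:false}
We use the problem \eqref{eq:example} and the pair $\mathcal D,\mathcal D'$ that attains $\delta^*$. For $\sigma=\sigma_0$, we have $\E V=v_0:=\epsilon^2/(2\ell)$ and $0\le V\le v_0/q$. Integrating over $Z$ in \eqref{eq:exact} gives $\delta^*=\E G(V)$, where $G(0)=0$ and, as in~\cite{Balle},
\[
G(v)=\Phi\Big(\frac{\sqrt v}2-\frac\epsilon{\sqrt v}\Big)-e^\epsilon\,\Phi\Big(-\frac{\sqrt v}2-\frac\epsilon{\sqrt v}\Big).
\]

\emph{Case (i).} Differentiation gives
\begin{gather*}
G'(v)=\frac1{2\sqrt v}\,\Phi'\Big(\frac{\sqrt v}2-\frac\epsilon{\sqrt v}\Big),\\
\frac{G''(v)}{G'(v)}=\frac{4\epsilon^2-4v-v^2}{8v^2}.
\end{gather*}
So $G$ is convex on $[0,v_1]$ and concave afterwards, where $v_1=\sqrt{404}-2>v_0\approx7.238$. The normal distribution gives
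\begin{gather*}
G(v_0)\approx0.00885-0.00457\in(0.004,\,0.005),\\
G'(v_0)<0.005,\qquad G(10v_0)>0.99 .
\end{gather*}
Let $T$ be the tangent to $G$ at $v_0$. By convexity, $T\le G$ on $[0,v_1]$. Also $T(10v_0)<0.34<G(10v_0)$, so concavity gives $T\le G$ on $[v_1,10v_0]$. Hence $\delta^*\ge\E T(V)=G(v_0)>0.004$.

\emph{Case (ii).} Choose $u>0$ with $q(1+u/\epsilon)^2<1$. With probability $q^M$, we have $V=v_0/q$. Restricting \eqref{eq:exact} to this event and to $\sqrt VZ\ge\epsilon+u$ gives
\[
\delta^*\ge q^M(1-e^{-u})\,\Phi\big(-(1+u/\epsilon)\sqrt{2q\ell}\big).
\]
As $\delta\to0$, the right side is $\delta^{q(1+u/\epsilon)^2+o(1)}$, which eventually exceeds $\delta$.

\emph{Case (iii).} Under $\mathcal D'$, $\omega(M)$ is $\mathcal N(-C,\sigma_M^2/K)$. Under $\mathcal D$, it is shifted by $b_M\Delta/K$. Let $\mathcal O=\{\omega(M)>-C+\Delta/(2K)\}$. We have $\Delta/(2\sqrt K\sigma_M)=c\epsilon$, with $c>0$ independent of $\epsilon$. Therefore
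\[
P(\mathcal O)-e^\epsilon P'(\mathcal O)\ge q\Phi(c\epsilon)-e^\epsilon\Phi(-c\epsilon),
\]
which tends to $q>\delta$ as $\epsilon\to\infty$.\hfill$\square$

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}

\emph{Part (a).} Condition on $\om'(t-1)$. Let $a$ be the average of $\|\nabla f_k\|^2$, and $c$ the average of $\langle\nabla f_j,\nabla f_k\rangle$ over $j\ne k$. Then $\E\|\bm g_t\|^2=c+(a-c)/K$. This is affine in $1/K$, and equals $a$ at $K=1$ and $\|\nabla F\|^2$ at $K=U$. Interpolating,
\[
\E\|\bm g_t\|^2=\kappa a+(1-\kappa)\|\nabla F\|^2\le\beta\|\nabla F\|^2 .
\]
Since $\E\bm g_t=\nabla F$ and the noise is independent and centered, smoothness bounds the expected change of $F$ in \eqref{eq:aux} by
\[
-\eta\Big(1-\frac{\eta L\beta}2\Big)\|\nabla F\|^2+\frac L2\E\|\bm n_t\|^2 .
\]
The first coefficient is nonpositive, so the PL condition applies. With $e_t=\E F(\om'(t))-F^*$, we get $e_t\le\mathcal Ae_{t-1}+\frac L2\E\|\bm n_t\|^2$. Moreover, $0\le(1-\rho\eta)^2\le\mathcal A\le1$. Thus
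\[
e_t\le\mathcal A^t\Theta+\frac{dL}{2K}\sum_{1\le j\le t/\tau}\mathcal A^{t-j\tau}\sigma_j^2 .
\]
For $(m-1)\tau<t\le m\tau$, we have $t\ge m$, and $t-j\tau\ge m-j\ge0$ for every $j$ in the sum. This proves (a).

\emph{Part (b).} Let $D(\om)$ be the distance from $\om$ to the set of minimizers of $F$. We use the standard bounds (see~\cite{Karimi})
\begin{equation}\label{eq:growth}
\frac\rho2D^2\le F-F^*\le\frac L2D^2 .
\end{equation}
The right one is smoothness. For the left one, follow the flow $\dot{\bm y}=-\nabla F(\bm y)$ from $\om$. While $F>F^*$, the PL condition gives $-\frac{d}{dt}\sqrt{F-F^*}\ge\sqrt{\rho/2}\,\|\dot{\bm y}\|$, and it makes $F-F^*$ decay exponentially. So the path converges to a minimizer and has length at most $\sqrt{2(F(\om)-F^*)/\rho}$.

Condition on $\om=\om(m-1)$, and let $\bm z$ be the nearest minimizer of $F$. By the dissimilarity assumption, $\nabla f_k(\bm z)=0$, so $\bm z$ minimizes every $f_k$. Any convex $L$-smooth $f$ satisfies~\cite[Thm.~2.1.5]{Nesterov}
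\begin{multline*}
\langle\nabla f(\bm y),\bm y-\bm z\rangle\ge f(\bm y)-f(\bm z)\\
+\frac1{2L}\|\nabla f(\bm y)-\nabla f(\bm z)\|^2 .
\end{multline*}
The map $\Pi$ is nonexpansive and fixes $\bm z$. Expanding the square and using $\eta\le1/L$, we obtain
\begin{multline*}
\|\Pi(\bm y-\eta\nabla f_k(\bm y))-\bm z\|^2\\
\le\|\bm y-\bm z\|^2-2\eta\big(f_k(\bm y)-f_k(\bm z)\big).
\end{multline*}
No local step increases the distance to $\bm z$. Keeping only the gain from the first step,
\[
\|s_k(\om)-\bm z\|^2\le D(\om)^2-2\eta\big(f_k(\om)-f_k(\bm z)\big).
\]
Average over the selected users, using convexity of $\|\cdot\|^2$, and add the independent noise. By \eqref{eq:growth},
\begin{align*}
\E D(\om(m))^2&\le D(\om)^2-2\eta\big(F(\om)-F^*\big)+d\sigma_m^2/K\\
&\le(1-\eta\rho)D(\om)^2+d\sigma_m^2/K .
\end{align*}
Iterate from $D(\om(0))^2\le2\Theta/\rho$, and apply the right side of \eqref{eq:growth}.\hfill$\square$

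\begin{thebibliography}{99}
\bibitem{Yuan} X. Yuan, W. Ni, M. Ding, K. Wei, J. Li, and H. V. Poor, ``Amplitude-varying perturbation for balancing privacy and utility in federated learning,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~18, pp.~1884--1897, 2023. Statements are cited from arXiv:2303.04274.
\bibitem{WeiUser} K. Wei, J. Li, M. Ding, C. Ma, H. Su, B. Zhang, and H. V. Poor, ``User-level privacy-preserving federated learning: Analysis and performance optimization,'' arXiv:2003.00229, 2020.
\bibitem{Balle} B. Balle and Y.-X. Wang, ``Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising,'' in \emph{Proc. ICML}, 2018.
\bibitem{Zhao} J. Zhao \emph{et al.}, ``Reviewing and improving the Gaussian mechanism for differential privacy,'' arXiv:1911.12060, 2019.
\bibitem{Rajkumar} K. Rajkumar, A. Goswami, K. Lakshmanan, and R. Gupta, ``Comment on `Federated learning with differential privacy: Algorithms and performance analysis','' \emph{IEEE Trans. Inf. Forensics Security}, 2022, doi:10.1109/TIFS.2022.3214717.
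\bibitem{Talaei} M. Talaei and I. Izadi, ``Comments on `Federated learning with differential privacy: Algorithms and performance analysis','' arXiv:2406.05858, 2024.
\bibitem{Abadi} M. Abadi \emph{et al.}, ``Deep learning with differential privacy,'' in \emph{Proc. ACM CCS}, 2016.
\bibitem{Bun} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{Proc. TCC}, 2016.
\bibitem{Dong} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \emph{J. Roy. Statist. Soc. B}, vol.~84, 2022.
\bibitem{Zhu} Y. Zhu, J. Dong, and Y.-X. Wang, ``Optimal accounting of differential privacy via characteristic function,'' in \emph{Proc. AISTATS}, 2022.
\bibitem{KKR} A. Koskela, T. Kulkarni, and E. Raninen, ``Federated differentially private optimization via low-rank preconditioning,'' arXiv:2610.31069, 2026.
\bibitem{Steinke} T. Steinke, ``Composition of differential privacy \& privacy amplification by subsampling,'' arXiv:2210.00597, 2022.
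\bibitem{KH} A. Koskela and A. Honkela, ``Computing differential privacy guarantees for heterogeneous compositions using FFT,'' arXiv:2102.12412, 2021.
\bibitem{Smith} A. Smith and A. Thakurta, ``Fully adaptive composition for Gaussian differential privacy,'' arXiv:2210.17520, 2022.
\bibitem{KTH} A. Koskela, M. Tobaben, and A. Honkela, ``Individual privacy accounting with Gaussian differential privacy,'' arXiv:2209.15596, 2022.
\bibitem{Karimi} H. Karimi, J. Nutini, and M. Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition,'' in \emph{Proc. ECML PKDD}, 2016.
\bibitem{Vaswani} S. Vaswani, F. Bach, and M. Schmidt, ``Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{Hong} J. Hong, Z. Wang, and J. Zhou, ``Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent,'' in \emph{Proc. ACM FAccT}, 2022.
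\bibitem{ZhangLi} C. Zhang and Q. Li, ``Distributed optimization for over-parameterized learning,'' arXiv:1906.06205, 2019.
\bibitem{Qin} T. Qin, S. R. Etesami, and C. A. Uribe, ``Faster convergence of local SGD for over-parameterized models,'' arXiv:2201.12719, 2022.
\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\end{thebibliography}

\end{document}
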